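# A Classification of Syntaxes with Bindings by Their Substitution Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two binding signatures have the same terms, up to a bijection that respects substitution, freshness and swapping. For many-sorted, possibly infinitely branching signatures with the same sorts of variables, we give a complete set of cardinal invariants. For finite signatures equipped with a size measure, a size-preserving such bijection exists exactly when the two syntaxes have equally many terms of each size in each context. We prove that this condition is decidable, by means of a zero test for power series defined by guarded polynomial difference equations in any number of commuting shifts. If size need not be preserved, the problem for finite many-sorted signatures has no primitive recursive algorithm; we leave its decidability open.

## 1 Introduction

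Gheri and Popescu [12] develop a theory of terms over an arbitrary many-sorted binding signature. Much of it concerns the *standard operators* of substitution, freshness and swapping, whose general properties do not depend on the signature. This suggests a converse question: how much of the signature do these operators remember? If we hide the constructors and keep the standard operators, when do two syntaxes become the same?

The question has practical content. A bijection that commutes with substitution is what one asks of an adequate encoding [13], and it transports every fact about the standard operators from one syntax to the other. Such bijections are usually constructed by hand, for one pair of syntaxes at a time.

In this paper, we determine when they exist. For two signatures with the same sorts of variables, we prove the following.

- Their syntaxes are isomorphic exactly when they have equally many indecomposable terms of each sort and arity, ignoring the names of free variables (Theorem 3). Infinite branching is allowed.
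- If the signatures are finite and have a size measure (Section 2.3), a size-preserving isomorphism exists exactly when they have equally many terms of each size in each context (Theorem 7). For each such pair, one is computable in polynomial time (Prop. 8).
- The existence of a size-preserving isomorphism between such finite signatures is decidable (Theorem 14). This is the main result.
- Without size preservation, there is no primitive recursive decision procedure for finite many-sorted signatures (Prop. 15).

After explaining the definitions on examples (Section 2), we factor terms into primes (Section 3), count them (Section 4), and decide whether two counts agree (Section 5). For syntax without binders, the counting series are algebraic and comparing them is classical. Each sort of bound variable adds a shift operator to the defining equations. What sets our decision procedure apart from earlier work (Section 6) is that it handles nonlinear equations in arbitrarily many commuting shifts.

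## 2 Design Decisions

This section fixes the notion of sameness that we study, together with our notation.

### 2.1 Terms as Trees

A *binding signature* $\Sigma$, as in [12], has a set of sorts, a subset $V$ of *varsorts* (the sorts that have variables), and a set of operation symbols. Each symbol has a result sort and a possibly infinite family of inputs. An input is either *free*, of some sort $s$, or *bound*, written $[v]s$, in which case it binds one variable of varsort $v$ in a term of sort $s$. Each varsort has $\kappa$ variables, where $\kappa$ is an infinite regular cardinal exceeding the number of inputs of every symbol.

Terms are well-sorted and taken modulo alpha-equivalence. We use their standard nameless presentation [6]. A term is a well-founded tree whose nodes carry operation symbols, free variables or *pointers*. A pointer of varsort $v$ is a leaf that designates a $v$-binding input on the path from the root to that leaf. By regularity, such a tree has fewer than $\kappa$ nodes, so fresh names are always available.

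Unary substitution $X[Y/y]$ and parallel substitution $X[\rho]$ replace free-variable leaves by trees. Capture cannot occur.

### 2.2 Isomorphisms and Visible Sorts

Two presentations of a syntax often differ in their auxiliary sorts. For example, one presentation of the $\lambda$-calculus may use a sort of argument lists while another does not. We therefore let the comparison ignore some sorts.

**Convention 1.** Two signatures under comparison have the same varsorts and the same variables. They come with a set of common *visible* sorts, which includes all varsorts.

An *isomorphism* from $\Sigma$ to $\Sigma'$ is a sort-preserving bijection $f$ between their terms of visible sorts such that

$$f(x)=x \text{ for every variable } x,\qquad f(X[Y/y])=f(X)[f(Y)/y].$$

The inverse of an isomorphism is an isomorphism. Freshness is preserved and reflected, since $x$ is fresh for $X$ exactly when $X[y/x]=X$ for a variable $y\neq x$. Swapping is preserved too, since swapping $x$ and $y$ in $X$ gives $X[t/x][x/y][y/t]$ for a fresh $t$.

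With infinite branching, a parallel substitution need not be a composite of unary ones. We call $f$ *strong* if it also satisfies $f(X[\rho])=f(X)[f\circ\rho]$.

### 2.3 Size

An arbitrary isomorphism may send small terms to large ones. To express that a translation has no such cost, we measure terms.

A signature is *finite* if it has finitely many sorts and symbols, each symbol having finitely many inputs. A *sized signature* is a finite signature with a weight $w(\delta)\in\mathbb N$ for each symbol, subject to one condition: the sorts can be linearly ordered so that the inputs of each weight-zero symbol have sorts strictly below its result sort. Here the sort of an input $[v]s$ is $s$. The condition holds, for instance, when all nonconstant symbols have positive weight.

The *size* of a term is the sum of the weights of its symbols. Variables and pointers weigh nothing. Connected groups of weight-zero nodes have bounded depth, so a term of size $n$ has $O(n+1)$ nodes.

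A *context* is a finite set of variables. Two sized signatures are *equinumerous* if, for every visible sort, size and context, they have equally many terms of that sort and size whose free variables lie in that context.

### 2.4 Two Syntaxes That Bind Differently

Take two varsorts $\mathsf a,\mathsf b$ with no operation symbols, and two further visible sorts $\mathsf p,\mathsf q$:

$$
\begin{array}{lll}
\Sigma: & \mathsf p ::= \mathsf{nil}\mid \mathsf F(\mathsf a,\ \mathsf p,\ [\mathsf b]\mathsf q) & \quad\mathsf q ::= \mathsf{stop}\mid \mathsf G(\mathsf b,\ \mathsf q,\ [\mathsf a]\mathsf p)\\[2pt]
\Sigma': & \mathsf p ::= \mathsf{nil}\mid \mathsf F'(\mathsf a,\ \mathsf q,\ [\mathsf a]\mathsf p) & \quad\mathsf q ::= \mathsf{stop}\mid \mathsf G(\mathsf b,\ \mathsf q,\ [\mathsf a]\mathsf p)
\end{array}
$$

The constants weigh $0$ and the other symbols weigh $1$. The first syntax binds variables of both varsorts, whereas the second never binds a $\mathsf b$-variable. Nevertheless, there is a size-preserving isomorphism between them (Section 4.2). A decision procedure therefore cannot work by matching binders with binders.

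## 3 General Terms and Their Prime Factors

We show that terms factor uniquely with respect to substitution (3.1), and that counting the factors classifies all signatures (3.2). We then work out two consequences (3.3). No finiteness is assumed unless stated.

### 3.1 Shapes and Primes

The *shape* of a term is obtained by erasing the names of its free variables while keeping their varsorts. The erased leaves are its *holes*. The *arity* of a shape assigns to each varsort $v$ the cardinality of the set of $v$-holes. Given a shape $C$ and a term $X_h$ of the right varsort for each hole $h$, we write $C\langle X_h\rangle_h$ for the result of filling the holes.

A node of a term or shape is *detachable* if:

- it is not the root;
- its sort is a varsort; and
- no pointer at or below it designates a binder above it.

A term is *prime* if it is not a variable and its only detachable nodes are free variables. This depends only on its shape, so we also speak of prime shapes.

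For example, $\lambda x.\,x\,(y\,y')\,(\lambda t.\,t)$ is the prime shape $\lambda x.\,x\,\square\,\square$ filled with $y\,y'$ and $\lambda t.\,t$. For $\lambda$-terms, this is the extraction of maximal free subexpressions [23, 15]. It works for every signature:

**Prop 2.** Every term that is not a variable can be written in exactly one way as $C\langle X_h\rangle_h$ with $C$ a prime shape.

*Proof.* Suppose $X=C\langle X_h\rangle_h$, where $C$ is not a single hole. No pointer leaves any $X_h$. Hence a node of $C$ is detachable in $C$ if and only if it is detachable in $X$.

Given a nonvariable term $X$, let $H$ be the set of its detachable nodes that have no detachable proper ancestor. Each node has finitely many ancestors, so every detachable node lies at or below a member of $H$. This includes every free variable. Cutting $X$ at $H$ thus gives a factorization, whose shape is prime by the first paragraph.

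Conversely, consider any factorization with $C$ prime. The holes of $C$ are detachable in $X$ and their proper ancestors are not, so the holes belong to $H$. A member of $H$ cannot lie strictly below a hole. It is therefore a detachable node of $C$, that is, a hole. So the factorization is the cut at $H$. ∎

### 3.2 The Classification

Let $\pi_\Sigma(s,m)$ be the cardinality of the set of prime shapes of sort $s$ and arity $m$.

**Theorem 3.** For signatures $\Sigma,\Sigma'$ as in Convention 1, the following are equivalent:

1. There is an isomorphism from $\Sigma$ to $\Sigma'$.
2. There is a strong isomorphism from $\Sigma$ to $\Sigma'$.
3. $\pi_\Sigma(s,m)=\pi_{\Sigma'}(s,m)$ for every visible sort $s$ and every arity $m$.

*Proof.* (2)⇒(1) is immediate.

(3)⇒(2). Choose a bijection $C\mapsto C'$ between the prime shapes of visible sorts that preserves sort and arity. For each $C$, identify its holes with those of $C'$ by a bijection that preserves varsorts. Define

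$$f(x)=x,\qquad f(C\langle X_h\rangle_h)=C'\langle f(X_h)\rangle_h.$$

This is a well-founded recursion by Prop. 2. It stays within the visible sorts, because the sort of each $X_h$ is a varsort. The inverse choices define the inverse of $f$. Finally, $C\langle X_h\rangle_h[\rho]=C\langle X_h[\rho]\rangle_h$, so induction gives $f(X[\rho])=f(X)[f\circ\rho]$.

(1)⇒(3). We express primality, shapes and arities using unary substitution only.

*Primality.* A nonvariable term $X$ fails to be prime exactly when $X=Y[Z/y]$ for some nonvariable terms $Y,Z$ and some $y$ that is not fresh for $Y$. Indeed, an occurrence of $y$ in such a $Y$ gives a detachable node of $X$ that is not a variable. Conversely, such a node can be cut out and replaced by a fresh $y$. So an isomorphism $f$ preserves and reflects primality.

*Shapes.* Fix distinct variables $x_v,y_v,t_v$ of each varsort $v$. Shapes correspond bijectively to the terms whose free variables lie in $\{x_v\mid v\in V\}$. Since $f$ preserves and reflects freshness, it restricts to a bijection between these terms.

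*Arities.* For such a term $X$ and a varsort $v$, put

$$B_v(X)=\{Y\mid Y[x_v/y_v]=X\}.$$

Its members are obtained from $X$ by changing some set of occurrences of $x_v$ into $y_v$. So $B_v(X)$ is a copy of the powerset of the $v$-holes. The set for $Y$ is included in the set for $Y'$ exactly when

$$\exists Z.\quad Z[x_v/t_v]=Y\ \wedge\ Z[y_v/t_v]=Y'.$$

For one direction, put $t_v$ on the difference of the two sets. For the other, every $y_v$-leaf of $Y$ is a $y_v$-leaf of $Z$, and hence of $Y'$.

Thus $f$ induces an order isomorphism from $B_v(X)$ to $B_v(f(X))$. The two powersets have equally many atoms, so $X$ and $f(X)$ have equally many $v$-holes. ∎

### 3.3 Two Consequences

First, the standard operators cannot detect the presence of binders.

**Prop 4.** Every signature is strongly isomorphic, with all sorts visible, to a possibly infinite signature without bound inputs.

*Proof.* Take one symbol for each prime shape, with one free input for each hole. All inputs of the new signature have varsorts as their sorts. Its prime shapes are therefore exactly its symbols applied to holes, and Theorem 3 applies. ∎

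Second, for one sort the invariants can be read off the signature. Consider finite signatures whose only sort is a varsort, and which have both a binding symbol and a symbol with at least two inputs. Let $r$ be the least number of free inputs of a binding symbol. Let $a_n$ be the number of nonbinding symbols with $n$ inputs.

**Prop 5.** Two such signatures are isomorphic if and only if they have the same tuple $(r;a_0,\dots,a_{r-1})$.

*Proof.* In a prime shape, every free input of the root is a hole. So for $n<r$ there are exactly $a_n$ prime shapes with $n$ holes.

For $n\ge r$ we show that there are $\aleph_0$. Take a binding root with $r$ free inputs, filled with holes. Select one bound input, binding $x$, and fill every other bound input with its own bound variable. In the selected input, nest $t\ge n-r$ copies of a symbol with at least two inputs along a path ending in $x$. Fill $n-r$ of the side inputs with holes, and the rest with $x$. Every node on the path has $x$ below it, so the shape is prime, and $t$ can be arbitrarily large. Now apply Theorem 3. ∎

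For example, the $\lambda$-calculus has $r=0$. It remains isomorphic to itself after adding any finitely many finitary constructors, such as constants, pairs, let or fixpoints. Size preservation is what makes the comparison sensitive to such changes.

## 4 Counting the Terms

In this section all signatures are sized. We describe their counting series (4.1), show that these are complete invariants (4.2), and compute the resulting isomorphisms (4.3).

### 4.1 Counting Series

Take indeterminates $z$ and $u=(u_v)_{v\in V}$. A shape of size $n$ and arity $m$ is assigned the monomial $z^n\prod_v u_v^{m(v)}$. Let $T_s$ be the sum of these monomials over all shapes of sort $s$, and let $P_s$ be the sum over the prime ones. There are finitely many shapes of each size, so both series lie in $\mathbb Z[u][[z]]$.

Evaluating the coefficient of $z^n$ in $T_s$ at $c\in\mathbb N^V$ counts the terms of size $n$ in a context with $c_v$ variables of each varsort $v$. A polynomial is determined by its values on $\mathbb N^V$. Hence $\Sigma$ and $\Sigma'$ are equinumerous exactly when $T_s=T'_s$ for all visible $s$.

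Let $\sigma_v$ be the *shift* $u_v\mapsto u_v+1$. Put $\varepsilon_s=u_s$ if $s\in V$, and $\varepsilon_s=0$ otherwise.

**Prop 6.** For every sort $s$, with $\delta$ ranging over the symbols of result sort $s$,

$$T_s=\varepsilon_s+\sum_{\delta}z^{w(\delta)}\prod_{\text{free inputs } t \text{ of }\delta}T_t\ \prod_{\text{bound inputs }[v]t\text{ of }\delta}\sigma_vT_t, \tag{1}$$

$$T_s=\varepsilon_s+P_s\big(z,(T_v)_{v\in V}\big). \tag{2}$$

*Proof.* For (1), decompose a shape at its root. A bound input $[v]t$ is filled by a shape of sort $t$ together with a subset of its $v$-holes, namely those that become bound. Choosing the subset replaces $u_v^j$ by $(u_v+1)^j$. Equation (2) is Prop. 2 at the level of shapes. ∎

For the $\lambda$-calculus with unit weights, (1) reads $T=u+zT^2+z\,\sigma T$, a form familiar from the enumeration of $\lambda$-terms [5, 17]. There are at least $n^{n+1}$ closed terms of size $2n$. So this series diverges and is not algebraic.

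### 4.2 From Equinumerous to Isomorphic

**Theorem 7.** Two sized signatures admit a size-preserving isomorphism if and only if they are equinumerous. In that case they have equally many prime shapes of each visible sort, size and arity.

*Proof.* An isomorphism preserves the set of free variables, which gives one direction.

Conversely, assume $T_s=T'_s$ for all visible $s$. All varsorts are visible, so both signatures define the same endomorphism of $\mathbb Z[u][[z]]$:

$$\tau(D)=D\big(z,(T_v)_{v\in V}\big).$$

By (2), $\tau(P_s)=\tau(P'_s)$ for visible $s$. We claim that $\tau$ is injective.

Let $t_v\in\mathbb Z[u]$ be $T_v$ at $z=0$. By the condition on weight-zero symbols, $t_v$ is $u_v$ plus a polynomial in the $u_{v'}$ with $v'$ below $v$. So $u\mapsto t$ is a triangular automorphism of $\mathbb Z[u]$. If the lowest nonzero term of $D$ is $z^nd(u)$, then that of $\tau(D)$ is $z^nd(t)\ne0$. This proves the claim.

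Hence $P_s=P'_s$. In the proof of Theorem 3 we can therefore choose $C\mapsto C'$ to preserve size as well. The resulting isomorphism preserves size. ∎

Let us apply this to the example of Section 2.4. The series $J=T_{\mathsf p}$ and $K=T_{\mathsf q}$ of $\Sigma$ satisfy

$$J=1+zu_{\mathsf a}\,J\,\sigma_{\mathsf b}K,\qquad K=1+zu_{\mathsf b}\,K\,\sigma_{\mathsf a}J.$$

The equations of $\Sigma'$ have a unique solution. It is $(J,K)$ provided that

$$\Delta=J\,\sigma_{\mathsf b}K-K\,\sigma_{\mathsf a}J$$

vanishes. Put $U=J\,K\,(\sigma_{\mathsf a}J)(\sigma_{\mathsf b}K)$. Using $1/J=1-zu_{\mathsf a}\sigma_{\mathsf b}K$, the analogous formula for $1/K$, and their shifts, we get

$$
\begin{aligned}
\Delta/U&=\frac1{\sigma_{\mathsf a}J}-\frac1{\sigma_{\mathsf b}K}+z(u_{\mathsf a}-u_{\mathsf b})\\
&=z\,\sigma_{\mathsf a}\sigma_{\mathsf b}\big(u_{\mathsf b}(J-1)-u_{\mathsf a}(K-1)\big)\\
&=z^2(u_{\mathsf a}+1)(u_{\mathsf b}+1)\,\sigma_{\mathsf a}\sigma_{\mathsf b}\Delta.
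\end{aligned} \tag{3}
$$

Shifts preserve the order in $z$. If $\Delta$ were nonzero, its order would exceed itself by $2$. So $\Delta=0$, and Theorem 7 provides the promised isomorphism.

### 4.3 Computing the Isomorphism

**Prop 8.** For each fixed pair of equinumerous sized signatures, there is a size-preserving isomorphism that is computable in polynomial time in both directions.

*Proof.* It suffices to number the prime shapes of each sort, size and arity so that shapes and their numbers can be converted into each other in polynomial time. We then factor a term completely, replace each prime by the one with the same number, and match the holes of each varsort from left to right. For the numbering we use the recursive method of [19].

Let $\Gamma$ be a list of varsorts, representing enclosing binders with the outermost first. Consider shapes whose pointers may also designate entries of $\Gamma$. Let $Q(s,\Gamma,n,m)$ consist of those of sort $s$, size $n$ and arity $m$ in which every detachable node is a hole and, if $\Gamma$ is nonempty, some pointer designates its first entry. For empty $\Gamma$, these are the prime shapes together with the single hole.

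A member of $Q(s,\Gamma,n,m)$ is a hole, a pointer, or a symbol applied to children. To the $i$th child assign the shortest suffix $\Gamma_i$ that contains the targets of all its outgoing pointers. This is a suffix of $\Gamma$ for a free input, and of $\Gamma v$ for an input binding $v$. The child then lies in some $Q(s_i,\Gamma_i,n_i,m_i)$. The only constraints on these data are:

- sizes and arities add up correctly;
- if $\Gamma$ is nonempty, some $\Gamma_i$ reaches its first entry;
- if $\Gamma_i$ is empty and $s_i$ is a varsort, the child is a hole.

So each $Q$ is a disjoint union of polynomially many products. The recursion decreases $(n,s)$ lexicographically. Starting from size $N$ and an empty list, it only meets lists of length $O(N+1)$.

Permuting the entries of $\Gamma$ after the first does not change $|Q|$. Thus only polynomially many cardinalities must be tabulated, each of polynomial bit length. With this table, we number unions by offsets and products by mixed radix. Both conversions then take polynomial time per node. ∎

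## 5 Deciding Isomorphism

It remains to decide whether two systems of the form (1) define the same series. We state this as a zero test (5.1), introduce certificates that generalize (3) (5.2), and prove that every true identity has one (5.3). We then return to signatures, with sizes (5.4) and without (5.5).

### 5.1 Guarded Systems

Let $u=(u_1,\dots,u_k)$. For $\alpha\in\mathbb N^k$, let $\sigma^\alpha$ be the shift $u\mapsto u+\alpha$. Put

$$R=\mathbb Q[z,u]\,[\,y_{i,\alpha}\mid 1\le i\le n,\ \alpha\in\mathbb N^k\,].$$

We call the $y_{i,\alpha}$ *unknowns*, and extend the shifts to $R$ by $\sigma^\alpha y_{i,\beta}=y_{i,\alpha+\beta}$. Shifts fix $z$, and the identity counts as a shift.

A *guarded system* consists of polynomials

$$E_i=y_{i,0}-\Phi_i-z\Psi_i\qquad(1\le i\le n),\qquad \Phi_i\in\mathbb Q[u],\quad\Psi_i\in R.$$

There is a unique $F\in\mathbb Q[u][[z]]^n$ for which the evaluation

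$$\mathrm{ev}:R\to\mathbb Q[u][[z]],\qquad y_{i,\alpha}\mapsto\sigma^\alpha F_i,$$

sends every $E_i$ to $0$. Indeed, the equations compute $F$ modulo $z^{t+1}$ from $F$ modulo $z^t$. In particular, every $\mathrm{ev}(p)$ can be computed to any precision.

Let $\nu(p)\in\mathbb N\cup\{\infty\}$ be the order of $\mathrm{ev}(p)$ in $z$. Evaluation commutes with shifts, and

$$\nu(pq)=\nu(p)+\nu(q),\qquad \nu(p+q)\ge\min(\nu(p),\nu(q)),\qquad \nu(\sigma^\alpha p)=\nu(p).$$

We want to decide whether $\mathrm{ev}(p)=0$. Ordinary equational reasoning is not enough. For example, the equation $y=z\,\sigma y$ has the solution $0$. Yet $y$ is not in the ideal generated by the shifts of $y-z\,\sigma y$, since the assignment $\sigma^jy\mapsto z^{-j}$ annihilates that ideal.

### 5.2 Certificates

A *certificate* for $p\in R$ consists of a finite set $G\subseteq R$ containing $p$ and, for each $g\in G$, an identity in $R$ of the form

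$$h\,g=\sum_j a_j\,g_j+\sum_j b_j\,g'_j\,g''_j+\sum_j c_j\,E'_j. \tag{4}$$

The sums are finite, the $g_j,g'_j,g''_j$ are shifts of members of $G$, and the $E'_j$ are shifts of the $E_i$. The coefficients $h,a_j,b_j,c_j\in R$ must satisfy

$$\nu(h)<\nu(a_j)\ \text{ for all } j,\qquad \nu(h)<\nu(\tilde g)\ \text{ for all }\tilde g\in G. \tag{5}$$

An inequality $\nu(h)<\nu(q)$ holds exactly when, for some $t$, $\mathrm{ev}(q)$ vanishes modulo $z^t$ and $\mathrm{ev}(h)$ does not. So the certificates can be effectively enumerated.

**Prop 9.** If $p$ has a certificate, then $\mathrm{ev}(p)=0$.

*Proof.* Suppose that $\mu=\min_{g\in G}\nu(g)$ is finite, and take the identity (4) for a $g$ that attains it. The left side has the finite order $\nu(h)+\mu$. By (5), each term of the first sum has larger order. Each term of the second sum has order at least $2\mu>\nu(h)+\mu$. The third sum evaluates to $0$. This is a contradiction, so $\mu=\infty$. ∎

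### 5.3 Every True Identity Has a Certificate

The proof has two ingredients. After inverting all polynomials that do not vanish at $F$, the true identities are generated by the shifts of finitely many. To first order, and modulo the system, each generator is $z$ times a combination of those same shifts.

Let $\mathfrak p=\ker\mathrm{ev}$, a prime ideal closed under shifts. Let $S=R_{\mathfrak p}$ be the localization and $\mathfrak m=\mathfrak pS$ its maximal ideal. Let $L\subseteq\mathbb Q(u)((z))$ be the fraction field of $\mathrm{ev}(R)$. Evaluation extends to a surjection $S\to L$ with kernel $\mathfrak m$. Shifts map $L$ into itself and preserve the order in $z$, which we write $\operatorname{ord}$.

Let $\Omega$ be the $L$-vector space with one basis vector $e_y$ for each unknown $y$. Define

$$d:S\to\Omega,\qquad dq=\sum_y\mathrm{ev}\!\left(\frac{\partial q}{\partial y}\right)e_y.$$

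Shifts act on $\Omega$ by $\sigma^\alpha(c\,e_y)=\sigma^\alpha(c)\,e_{\sigma^\alpha y}$, and $d(\sigma^\alpha q)=\sigma^\alpha(dq)$ for $q\in R$. By the Leibniz rule,

$$d(qr)=\mathrm{ev}(q)\,dr\qquad\text{for } q\in S,\ r\in\mathfrak m. \tag{6}$$

Order the unknowns $y_{i,\alpha}$ lexicographically by $(\alpha_1+\dots+\alpha_k,\ \alpha,\ i)$. Each unknown has finitely many predecessors, and shifts preserve this ordering.

We use Dickson's lemma: every upward closed subset of a finite disjoint union of copies of $\mathbb N^j$ is generated by finitely many elements. Equivalently, ascending chains of such subsets stabilize.

**Prop 10.** The following hold:

1. There is a finite $G_0\subseteq\mathfrak p$ whose shifts generate the ideal $\mathfrak m$.
2. If $r\in\mathfrak m$ and $dr=0$, then $r\in\mathfrak m^2$.

*Proof.* Call $q\in\mathfrak p$ a *relation for* $y$ if it contains no unknown above $y$ and $\mathrm{ev}(\partial q/\partial y)\neq0$. Let $D$ be the set of unknowns that have a relation. If $q$ is a relation for $y$, then $\sigma^\alpha q$ is one for $\sigma^\alpha y$. By Dickson's lemma, there is a finite $G_0\subseteq\mathfrak p$ such that every $y\in D$ has a relation $q_y$ that is a shift of a member of $G_0$. Let $I$ be the ideal of $S$ generated by the $q_y$.

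(1) We prove that every $q\in\mathfrak p$ lies in $I$, by induction on its highest unknown $y$. If it has no unknowns, then $q=0$.

Let $B$ be the polynomial ring over $\mathbb Q[z,u]$ in the unknowns below $y$. By induction, $\mathfrak p\cap B\subseteq I$. Let $L'$ be the fraction field of $\mathrm{ev}(B)$, and put $\eta=\mathrm{ev}(y)$. We write a bar for the map $B[y]\to L'[y]$ that evaluates coefficients, so that $\bar q(\eta)=0$.

If $\eta$ is transcendental over $L'$, then $\bar q=0$. So all coefficients of $q$ lie in $\mathfrak p\cap B$, and $q\in I$.

Otherwise, let $\chi$ be the minimal polynomial of $\eta$ over $L'$. In characteristic zero, $\chi'(\eta)\ne0$. Clearing denominators in $\chi$ and lifting its coefficients to $B$ gives a relation for $y$, so $y\in D$. Since $\eta$ is a simple root of $\bar q_y$, we can write

$$\bar q_y=\chi\lambda\ \text{ with }\lambda(\eta)\neq0,\qquad \bar q=\chi\theta.$$

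Then $\lambda\bar q=\theta\bar q_y$. Clearing denominators and lifting again gives $\ell,\ell'\in B[y]$ such that $\mathrm{ev}(\ell)\ne0$ and all coefficients of $\ell q-\ell'q_y$ lie in $\mathfrak p\cap B$. Hence $\ell q\in I$. As $\ell$ is a unit of $S$, we get $q\in I$.

(2) By (1), $r$ is a finite sum $\sum b_yq_y$ with $b_y\in S$. By (6), $\sum\mathrm{ev}(b_y)\,dq_y=0$. The vectors $dq_y$ are linearly independent, because the highest basis vector occurring in $dq_y$ is $e_y$. So every $b_y$ lies in $\mathfrak m$. ∎

The second ingredient is where guardedness enters. Put

$$\mathcal O=\{c\in L\mid\operatorname{ord}c\ge0\},\qquad\Omega_0=\bigoplus_y\mathcal O\,e_y.$$

Then $dR\subseteq\Omega_0$. A *stable module* is an $\mathcal O$-submodule of $\Omega_0$ closed under shifts. Let $\mathcal E$ be the stable module generated by $dE_1,\dots,dE_n$.

**Prop 11.** The following hold:

1. Ascending chains of stable modules stabilize.
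2. Every stable module $M\supseteq\mathcal E$ satisfies $M=\mathcal E+zM$.

*Proof.* (1) If the highest term of a nonzero $\omega\in\Omega_0$ is $c\,e_y$, call $(\operatorname{ord}c,\,y)$ its *lead*. The set of leads of a stable module is closed under increasing the first component, by multiplication with $z$. It is also closed under shifting the second component, since shifts preserve $\operatorname{ord}$ and the ordering of unknowns. By Dickson's lemma, the sets of leads along an ascending chain stabilize.

It remains to show that stable modules $M\subseteq M'$ with the same leads are equal. If not, choose $\omega\in M'\setminus M$ whose highest term $c\,e_y$ has $y$ least possible. Some $\omega'\in M$ has highest term $c'e_y$ with $\operatorname{ord}c'=\operatorname{ord}c$. Then $c/c'\in\mathcal O$. So $\omega-(c/c')\omega'$ lies in $M'\setminus M$ and involves only basis vectors below $e_y$, a contradiction.

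(2) We have $dE_i=e_{y_{i,0}}-z\,d\Psi_i$. By shifting, every basis vector lies in $\mathcal E+z\Omega_0$. Iterating this gives

$$\Omega_0=\mathcal E+z^t\Omega_0\qquad\text{for all }t.$$

The modules $M_t=\{\omega\in\Omega_0\mid z^t\omega\in M\}$ are stable and form an ascending chain. By (1), $M_t=M_{t+1}$ for some $t$.

Given $\xi\in M$, write $\xi=\epsilon+z^{t+1}\omega$ with $\epsilon\in\mathcal E$ and $\omega\in\Omega_0$. Since $\mathcal E\subseteq M$, we have $\omega\in M_{t+1}=M_t$. So $\xi=\epsilon+z(z^t\omega)\in\mathcal E+zM$. The reverse inclusion is clear. ∎

**Prop 12.** If $\mathrm{ev}(p)=0$, then $p$ has a certificate.

*Proof.* Take $G=G_0\cup\{p\}\subseteq\mathfrak p$. Let $M$ be the stable module generated by $\mathcal E$ and the $dg$ for $g\in G$. Fix $g\in G$. By Prop. 11(2),

$$dg=z\sum_j\beta_j\,dg_j+\sum_j\gamma_j\,dE'_j,\qquad\beta_j,\gamma_j\in\mathcal O,$$

where the $g_j$ are shifts of members of $G$ and the $E'_j$ are shifts of the $E_i$. Choose $\tilde\beta_j,\tilde\gamma_j\in S$ that evaluate to $\beta_j,\gamma_j$, and put

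$$r=g-z\sum_j\tilde\beta_j\,g_j-\sum_j\tilde\gamma_j\,E'_j.$$

Then $r\in\mathfrak m$, and $dr=0$ by (6). By Prop. 10, $r$ is an $S$-linear combination of products $g'_jg''_j$ of shifts of members of $G$.

Multiply through by a common denominator $h\in R\setminus\mathfrak p$. Since $R$ is a domain, we obtain an identity (4) in $R$, with $a_j=hz\tilde\beta_j$. Now $\nu(h)$ is finite, $\nu(a_j)\ge\nu(h)+1$, and every member of $G$ has infinite order. So (5) holds. ∎

### 5.4 End Product

**Theorem 13.** Given a guarded system, in any number of shifts, and a polynomial $p\in R$, it is decidable whether $\mathrm{ev}(p)=0$.

*Proof.* Run two searches in parallel, one for a nonzero coefficient of $\mathrm{ev}(p)$ and one for a certificate for $p$. By Props. 9 and 12, exactly one of them succeeds. ∎

The algorithm never computes in $L$ or with $\mathfrak p$. These objects only serve to prove that it terminates.

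**Theorem 14.** Given two sized signatures as in Convention 1, it is decidable whether they admit a size-preserving isomorphism.

*Proof.* By Theorem 7, we must decide whether $T_s=T'_s$ for each visible $s$.

We first make (1) guarded, proceeding upward through the ordering of sorts from Section 2.3. Summands of positive weight are already multiples of $z$. A summand of weight zero is a product of shifts of series of lower sorts. Replace each such series by its previously obtained expression $\Phi+z\Psi$, with $\Phi\in\mathbb Q[u]$. Expressions of this form are closed under shifts, sums and products.

Now take the disjoint union of the two guarded systems, and apply Theorem 13 to the difference of the unknowns for $T_s$ and $T'_s$. ∎

When the answer is negative, one can find a sort, a size and a context at which the numbers of terms differ. When it is positive, the proof of Prop. 8 provides the translation.

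### 5.5 The Cost of Dropping Size

Without sizes, some invariants $\pi_\Sigma(s,m)$ may be infinite, and an infinite count absorbs any finite difference. This lets a signature restrict the comparison to selected arities.

A *vector addition system with states* has finitely many states and counters over $\mathbb N$. We may assume that each transition increments or decrements one counter. No primitive recursive algorithm decides whether such a system has a run from a given state $q_0$ to a given state $q_f$ that starts and ends with all counters zero [8, 16].

**Prop 15.** No primitive recursive algorithm decides whether two finite many-sorted signatures are isomorphic.

*Proof.* Given a system with $k$ counters, take varsorts $\mathsf a,\mathsf b,v_1,\dots,v_k$ with no operation symbols. For each state $q$, take auxiliary sorts $q^+$ and $q^-$. We describe symbols by their lists of inputs. There is one constant of sort $q_f^+$. For each transition from $q$ to $r$ and each sign, we add

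$$
\begin{array}{ll}
q^{\pm}::=(\mathsf a,\,[v_i]r^{\pm})\mid(\mathsf a,\,r^{\mp}) & \text{if it increments counter } i,\\
q^{\pm}::=(\mathsf b,\,v_i,\,r^{\pm}) & \text{if it decrements counter } i.
\end{array}
$$

The varsorts $\mathsf a,\mathsf b$ are never bound, so these sorts have finitely many shapes of each arity. Count the shapes by arity, and let $D_q$ be the series for $q^+$ minus the series for $q^-$. Summing over the transitions from $q$, we have

$$D_q=[q=q_f]+\sum_{\text{increments}}u_{\mathsf a}(\sigma_{v_i}-1)D_r+\sum_{\text{decrements}}u_{\mathsf b}u_{v_i}D_r.$$

The operator $\sigma_{v_i}-1$ binds a nonempty set of $v_i$-holes. So the coefficient of the monomial $(u_{\mathsf a}u_{\mathsf b})^n$ in $D_{q_0}$ counts pairs consisting of:

- a path from $q_0$ to $q_f$ with $n$ increments and $n$ decrements; and
- a map sending each decrement to an earlier increment of the same counter, such that every increment is hit.

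Such a map is a bijection. It exists exactly when the path is a run from zero to zero.

Next add auxiliary sorts with the following symbols, where $i$ ranges over the counters and $v$ over all varsorts:

$$
\begin{gathered}
\mathsf m::=(\mathsf m)\mid(\mathsf a,\mathsf b,\mathsf m)\mid(\mathsf m_{\mathsf a})\mid(\mathsf m_{\mathsf b})\mid(v_i,\mathsf m_*),\\
\mathsf m_{\mathsf a}::=(\mathsf a)\mid(\mathsf a,\mathsf m_{\mathsf a}),\qquad
\mathsf m_{\mathsf b}::=(\mathsf b)\mid(\mathsf b,\mathsf m_{\mathsf b}),\qquad
\mathsf m_*::=()\mid(v,\mathsf m_*).
\end{gathered}
$$

The sort $\mathsf m$ has no shapes whose arity corresponds to a monomial $(u_{\mathsf a}u_{\mathsf b})^n$. It has $\aleph_0$ shapes of every other finite arity.

Finally, let $\Sigma^\pm$ have one further sort $\mathsf s::=(\mathsf m)\mid(q_0^\pm)$. Only $\mathsf s$ and the varsorts are visible. As the varsorts have no symbols, they have no prime shapes, and every shape of sort $\mathsf s$ is prime. By Theorem 3, $\Sigma^+$ and $\Sigma^-$ are isomorphic exactly when all the coefficients considered above vanish, that is, when there is no run. ∎

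## 6 Discussion, Related Work and Future Work

To our knowledge, the isomorphism problem for binding signatures has not been studied before. Its ingredients come from several areas.

**Theory of Substitution.** The signatures and standard operators are those of Gheri and Popescu [12]. Fiore, Plotkin and Turi [10] describe terms with substitution as a monoid with compatible constructors. In their terms, we compare syntaxes after forgetting the constructors. Gabbay and Mathijssen [11] and Schäfer, Smolka and Tebbi [22] give complete equational theories of substitution. These concern equations within one syntax, rather than bijections between two.

**Prime Factors.** The idea behind Prop. 2 is Wadsworth's [23]. It underlies Hughes's supercombinators [15] and Balabonski's account of full laziness through first-order rewriting [2]. Props. 2 and 4 should be regarded as that idea, stated for general signatures. Theorem 3 adds that the numbers of primes form a complete invariant, recoverable from unary substitution even when terms branch infinitely. Theorem 7 adds that, for sized signatures, ordinary term counts determine them.

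**Zero Tests.** Without binders, (1) is an algebraic system. Equality of algebraic series is classically decidable [21], and Balaji et al. [3] place it in the counting hierarchy. There are also zero tests for classes of differentially algebraic series [9, 7], and for difference equations in a single operator that acts on the series variable [14].

With one shift, our series lie in a valued field with a valuation-preserving automorphism. The model theory of such fields [4, 1] should give another proof of Theorem 13 in that case. That theory treats a single automorphism, whereas System F, which binds both types and terms, already needs two. For commuting operators, the theory of difference fields has no model companion, and solvability of polynomial difference equations in sequences indexed by $\mathbb N^2$ is undecidable; see Pogudin, Scanlon and Wibmer [20] for both facts. Theorem 13 avoids these obstacles because a guarded system has a distinguished solution.

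The tools used in its proof are classical. Prop. 10 is a local form of the characteristic set construction of difference algebra [18]. Prop. 11(1) follows the usual proof of Hilbert's basis theorem, and Prop. 11(2) is an Artin–Rees argument. The new step is to combine them into a complete system of finitely checkable certificates.

**Future Work.** Our termination proof gives no explicit complexity bound. Nor do we know whether isomorphism of finite many-sorted signatures is decidable when sizes are ignored: Theorem 3 gives its invariants, and Prop. 15 a lower bound. A related open question is whether one can decide that two sized signatures have equally many *closed* terms of each size. Theorem 13 does not cover it, since setting $u=0$ does not commute with shifts. Finally, the proofs here have not been mechanized. Checking a certificate needs only polynomial arithmetic and Prop. 9, so a proof assistant could use an external search to obtain certified isomorphisms.

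## References

1. Azgin, S., van den Dries, L.: Equivalence of valued fields with a valuation preserving automorphism. arXiv:0902.0422 (2009)
2. Balabonski, T.: A unified approach to fully lazy sharing. In: POPL (2012)
3. Balaji, N., Clemente, L., Nosan, K., Shirmohammadi, M., Worrell, J.: Multiplicity problems on algebraic series and context-free grammars. In: LICS (2023). arXiv:2304.14145
4. Bélair, L., Macintyre, A., Scanlon, T.: Model theory of the Frobenius on the Witt vectors. Amer. J. Math. 129 (2007)
5. Bodini, O., Gardy, D., Gittenberger, B.: Lambda-terms of bounded unary height. In: ANALCO (2011)
6. de Bruijn, N.G.: Lambda calculus notation with nameless dummies. Indag. Math. 34 (1972)
7. Clemente, L.: Weighted basic parallel processes and combinatorial enumeration. In: CONCUR (2024). arXiv:2407.03638
8. Czerwiński, W., Orlikowski, Ł.: Reachability in vector addition systems is Ackermann-complete. In: FOCS (2021)
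9. Denef, J., Lipshitz, L.: Power series solutions of algebraic differential equations. Math. Ann. 267 (1984)
10. Fiore, M., Plotkin, G., Turi, D.: Abstract syntax and variable binding. In: LICS (1999)
11. Gabbay, M.J., Mathijssen, A.: Capture-avoiding substitution as a nominal algebra. In: ICTAC (2006)
12. Gheri, L., Popescu, A.: A formalized general theory of syntax with bindings. In: ITP (2017). arXiv:1707.00024
13. Harper, R., Honsell, F., Plotkin, G.: A framework for defining logics. J. ACM 40 (1993)
14. van der Hoeven, J., Pogudin, G.: A zero test for σ-algebraic power series. In: ISSAC (2021)
15. Hughes, R.J.M.: Super-combinators: a new implementation method for applicative languages. In: LISP and Functional Programming (1982)
16. Leroux, J.: The reachability problem for Petri nets is not primitive recursive. In: FOCS (2021)
17. Lescanne, P.: On counting untyped lambda terms. Theoret. Comput. Sci. 474 (2013)
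18. Levin, A.: Difference Algebra. Springer (2008)
19. Nijenhuis, A., Wilf, H.S.: Combinatorial Algorithms, 2nd edn. Academic Press (1978)
20. Pogudin, G., Scanlon, T., Wibmer, M.: Solving difference equations in sequences: universality and undecidability. arXiv:1909.03239 (2019)
21. Salomaa, A., Soittola, M.: Automata-Theoretic Aspects of Formal Power Series. Springer (1978)
22. Schäfer, S., Smolka, G., Tebbi, T.: Completeness and decidability of de Bruijn substitution algebra in Coq. In: CPP (2015)
23. Wadsworth, C.P.: Semantics and Pragmatics of the Lambda-Calculus. D.Phil. thesis, University of Oxford (1971)
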